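# Reduce, Conquer, Refine: the exact threshold and the optimal overlap of ICA at linear sample complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Independent component analysis (ICA) is usually run after principal component analysis (PCA). Ricci, Bardone and Goldt justified this practice on a "subspace model", in which a non-Gaussian direction lies in the span of $r$ principal components of $D$-dimensional inputs. Their theorem concerns gradient ascent, a fixed rank $r$, and $n$ samples with $n/D\to\infty$. We treat the strictly linear regime $n/D\to\delta$ and every rank $r=o(\sqrt D)$. We first prove that PCA followed by FastICA, on the same samples, has a sharp recovery threshold in $\delta$, and we compute its limiting overlap exactly. We then show that a message-passing refinement beats every vector of the empirical principal subspace. Finally, we bound the overlap of all estimators. The refinement attains this bound at every $\delta$ when the principal components are strong enough, and for arbitrary strengths when $\delta$ is large enough.

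## 1. Introduction

ICA learns features by searching for non-Gaussian projections of its inputs [11]. For white inputs in dimension $D$, this search is expensive. Efficient algorithms appear to need about $D^2$ samples [2, 6, 23], and FastICA from a random start is costlier still [21].

Ricci, Bardone and Goldt [22] showed that the cost drops when the non-Gaussian direction lies in the span of finitely many principal components. If $n/D\to\infty$, PCA finds this span consistently, and gradient ascent then solves a problem of fixed dimension. Their argument does not reach $n=\delta D$, the regime of their experiments, where PCA is inconsistent. Three questions remain. Which $\delta$ suffices? How large may the subspace be? Is anything lost by discarding the other directions?

**Main contributions** We answer these questions with exact constants.

- We find the threshold and the limiting overlap of FastICA for all subspace dimensions $o(\sqrt D)$, without sample splitting, eigenvalue gaps, or moments of the source beyond the fourth (Section 3).
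- We give a polynomial-time refinement that is strictly better than any estimator confined to the principal subspace (Section 4).
- We prove an information-theoretic converse. For a Rademacher source, it matches the refinement at every $\delta$ as soon as all spikes have strength at least $4$ (Section 4).

Grozavescu and Girolami [9] recently compared PCA with kurtosis search in a subspace, obtaining sufficient sample sizes up to constants and logarithms. Exact asymptotics are known for a matrix of fixed rank in additive white noise, both for Bayes estimation [16] and for approximate message passing (AMP) started from PCA [18, 25]. The subspace model has this additive form when its spikes are strong, but not in general. Mendes et al. [15] study Bayes estimation and AMP in a different cumulant model with two spikes. Compared with these results, we allow a growing rank and repeated eigenvalues, so that PCA alone need not provide an informative start. We also prove that the algorithmic and statistical limits coincide in the regimes above.

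## 2. Background: the subspace model and FastICA

The subspace model [22] has i.i.d. inputs

$$x^\mu=\sum_{\rho=1}^r\sqrt{\beta_\rho}\,g^\mu_\rho u^\rho+h^\mu v+z^\mu,\qquad v=\sum_{\rho=1}^r\alpha_\rho u^\rho. \tag{1}$$

The $u^\rho\in\mathbb R^D$ are orthonormal and $\|v\|=1$. The variables $g^\mu_\rho\sim\mathcal N(0,1)$, the source $h^\mu$ and the noise $z^\mu\sim\mathcal N(0,I-vv^\top)$ are independent. The covariance of the inputs is $C=I+\sum_\rho\beta_\rho u^\rho u^{\rho\top}$. We stack the inputs in $X\in\mathbb R^{n\times D}$ and the sources in $\mathbf h\in\mathbb R^n$, and write $\mathbb E_{\mathcal D}$ for the average over $\mu$.

Let $(\hat\lambda_k,\hat u_k)_{k\le d}$ be the leading eigenpairs of $\hat C=X^\top X/n$, and let $\Pi$ project onto the span of these eigenvectors. The whitened inputs $y^\mu=(\hat u_k\cdot x^\mu/\hat\lambda_k^{1/2})_{k\le d}$ are the rows of $Y\in\mathbb R^{n\times d}$. FastICA with the kurtosis contrast iterates

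$$\tilde w_{t+1}=\mathbb E_{\mathcal D}[y\,(w_t\cdot y)^3]-3w_t,\qquad w_{t+1}=\tilde w_{t+1}/\|\tilde w_{t+1}\|. \tag{2}$$

We take for $w_0$ a unit eigenvector, with eigenvalue of largest modulus, of

$$\Phi=\mathbb E_{\mathcal D}[\|y\|^2yy^\top]-(d+2)I.$$

This is Cardoso's fourth-order matrix [5], whose high-dimensional variants are analysed in [6, 14]. The estimated source is $Yw_t$ and the estimated spike is $\hat v_t=X^\top Yw_t/n$.

**Assumption 1** The law of $h$ is fixed, with mean $0$, variance $1$ and finite excess kurtosis $\kappa=\mathbb Eh^4-3\ne0$. As $D\to\infty$, we have $n/D\to\delta\in(0,\infty)$ and $r\le d=o(\sqrt D)$. The $\beta_\rho$ are positive and uniformly bounded. The measure that puts mass $\alpha_\rho^2$ at $\beta_\rho$ converges weakly to a measure $\pi$.

## 3. FastICA in the principal subspace recovers the spike above a sharp linear threshold

The answer involves three classical functions of spiked PCA [3, 4, 20]:

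$$\theta(\beta)=\Big(1-\frac1{\delta\beta^2}\Big)_+,\qquad q(\beta)=\frac{\theta(\beta)}{1+1/(\delta\beta)},\qquad \lambda(\beta)=(1+\beta)\Big(1+\frac1{\delta\beta}\Big).$$

Integrands containing $\theta$ are read as zero where $\theta=0$. Set $\delta_*=(\max\operatorname{supp}\pi)^{-2}$. The analysis has two steps.

**Step 1: an exact reduction** PCA and ICA use the same samples, so the reduced inputs are dependent. However, the law of $X$ is invariant under rotations of $\mathbb R^n$ that fix $\mathbf h$. It follows that the columns of $Y$ lie in the span of $\mathbf h$ and $d$ independent Gaussian vectors, however inaccurate PCA is (Lemma 3).

**Step 2: the surviving signal** We control fourth moments uniformly on that span (Lemma 4). This shows that FastICA finds the projection of $\mathbf h$ onto the columns of $Y$. Random matrix theory then gives the size of this projection (Lemma 5).

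**Theorem 1** *Under Assumption 1, the following limits hold in probability. For every $\delta$,*

$$\|\Pi v\|^2\to m_{\rm PCA}:=\int q\,d\pi .$$

*If $\delta\le\delta_*$, this limit is zero, so every vector of the principal subspace is asymptotically orthogonal to $v$. If $\delta>\delta_*$, then uniformly over $t\ge1$,*

$$\cos^2(Yw_t,\mathbf h)\to\int\frac{\theta}{1+\beta}\,d\pi,\qquad 
\cos^2(\hat v_t,v)\to m_{\rm ICA}:=\frac{\big(\int\theta\,d\pi\big)^2}{\int\theta\,\big(1+\frac1{\delta\beta}\big)\,d\pi}>0 .$$

*When $d$ is bounded, the same holds for a uniformly random $w_0$.*

If all strengths equal $\beta$, then $\delta_*=\beta^{-2}$ and $m_{\rm ICA}=(\delta\beta^2-1)/(\delta\beta^2+\beta)$, whatever the rank. For fixed positive strengths, $m_{\rm ICA}\to1$ as $\delta\to\infty$, in agreement with [22].

The exponent in $r=o(\sqrt D)$ cannot be improved without breaking the conjectured quadratic barrier for white inputs [6, 23]. To see this, take white inputs $y=\sqrt\gamma\,h\alpha+\mathcal N(0,I_r-\gamma\alpha\alpha^\top)$ with $\gamma=1/(1+\beta)$. Multiplying by $\sqrt{1+\beta}$ and appending $D-r$ independent standard Gaussians gives exactly (1). An efficient algorithm for $r=D^{1/2+\varepsilon}$ and $n=O(D)$ would therefore weakly recover $\alpha$ from $O(r^{2/(1+2\varepsilon)})$ white samples.

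## 4. Returning to the ambient space attains the optimal overlap

**Assumption 2** The source is bounded and symmetric. Moreover $v=\sum_{l=1}^La_le_l$, where $e_l$ is a unit eigenvector of $C$ with eigenvalue $1+b_l$. The number $L$, the weights $a_l>0$ and the distinct strengths $b_l>0$ do not depend on $D$.

Every model of fixed rank and fixed parameters has such a decomposition, obtained by projecting $v$ on the eigenspaces of $C$. Here the multiplicities may also grow, and the spikes orthogonal to $v$ are restricted only by Assumption 1.

**Definition of the limiting overlaps** Put $U_*=(e_1,\dots,e_L)$ and $B=\operatorname{diag}(b_l)$. The vector $s=U_*^\top x$ has the law of $ha+\mathcal N(0,I+B-aa^\top)$. Let $\ell$ be its density relative to $\mathcal N(0,I_L)$, and let $\psi=\nabla\log\ell$. For a matrix $0\preceq Q\preceq I_L$ and an independent standard Gaussian $\xi$, define

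$$\omega=Qs+(Q-Q^2)^{1/2}\xi,\qquad \eta_Q(\omega)=\mathbb E[\psi(s)\mid\omega], \tag{3}$$

$$\Psi(Q)=\mathbb E[\eta_Q\eta_Q^\top],\qquad F(Q)=I-(I+\delta\Psi(Q))^{-1}.$$

Maps of this form are familiar from multi-index models [1]. Lemma 6 makes $F$ explicit and shows that it is monotone. From $Q_0=\operatorname{diag}(q(b_l))$, the iterates $Q_t=F^t(Q_0)$ increase to a fixed point $Q_-$. The iterates $F^t(I)$ decrease to the largest fixed point $Q_+$. Set $m_\pm=a^\top Q_\pm a$.

**The refinement** The algorithm uses $a$, $B$ and the law of $h$. For each $l$ with $q(b_l)>0$, fix a continuous bump $f_l$ that equals $1$ near $\lambda(b_l)$ and is supported in a sufficiently small neighbourhood of it. Column $l$ of $U^0\in\mathbb R^{D\times L}$ is $f_l(\hat C)\hat v_1$, rescaled to norm $\sqrt{q(b_l)}$. The other columns are zero. Starting from $\Gamma^{-1}=XU^0B(I+B)^{-1}$, iterate

$$\begin{aligned}\Gamma^t&=\eta_{Q_t}\big(XU^t-\Gamma^{t-1}(I-Q_t)\big),\\ U^{t+1}&=\delta\,\big(X^\top\Gamma^t/n-U^tJ_t\big)(I-Q_{t+1}).\end{aligned} \tag{4}$$

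Superscripts on $U$ and $\Gamma$ denote time, $\eta_{Q_t}$ acts on rows, and $(J_t)_{ij}=\mathbb E\,\partial_i(\eta_{Q_t})_j(\omega)$.

**Theorem 2** *Let Assumptions 1 and 2 hold.*

*(a) If $\delta>\delta_*$, then $\cos^2(U^ta,v)\to a^\top Q_ta$ in probability for each $t$. These values increase to $m_-$, and $m_->m_{\rm PCA}\ge m_{\rm ICA}$. If $\delta\le\delta_*$, then $m_-=0$.*

*(b) If the frame $(u^\rho)$ is uniformly random, every estimator $\hat v$ satisfies*

$$\limsup\mathbb E\cos^2(\hat v,v)\le m_+<1.$$

*(c) There is $\sigma_0>0$, depending only on the law of $h$, such that $m_-=m_+$ for every $\delta$ whenever*

$$\sigma:=\sum_\rho\alpha_\rho^2/\beta_\rho\le\sigma_0 .$$

*For Rademacher $h$ one can take $\sigma_0=1/4$. For arbitrary $a$ and $B$, we have $m_-=m_+$ for all sufficiently large $\delta$.*

Part (a) holds for every frame. In the cases covered by (c), the common value $m_\pm$ is therefore both the Bayes-optimal and the minimax overlap, and it is approached in polynomial time. When $\sigma\le\sigma_0$, no estimator has positive overlap at or below $\delta_*$, so FastICA already attains the information-theoretic threshold. Part (b) also shows that $n/D\to\infty$ is necessary for a vanishing error.

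The gain from refinement can be large. Since $I-Q_\pm=(I+\delta\Psi(Q_\pm))^{-1}$ and $Q_0\to I$ as $\delta\to\infty$,

$$\delta(1-m_\pm)\to a^\top\Psi(I)^{-1}a,\qquad\text{whereas}\qquad \delta(1-m_{\rm ICA})\to\sum_la_l^2\,\frac{1+b_l}{b_l^2}.$$

For a Rademacher source and a common strength $b$, Lemma 6 gives $\Psi(1)\sim1/b$ as $b\to0$. The ratio of the two error constants then grows like $b^{-3}$.

## 5. Concluding perspectives

On the subspace model, FastICA works as soon as PCA retains any part of the spike, and the subspace may have dimension up to $o(\sqrt D)$. The discarded directions still carry information, which message passing extracts.

Two cases remain open. For weak spikes and moderate $\delta$, we only place the optimal overlap between $m_-$ and $m_+$. A computational gap is plausible there, since the inputs become white as the strengths vanish. We also use the kurtosis contrast, whereas [22] allows any contrast with a monotone population loss, so sources with $\kappa=0$ are not covered.

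## Appendix A. Analysis of FastICA

### A.1. Notation

Limits and $o(\cdot)$ terms of random quantities are in probability. Matrix norms are operator norms unless marked otherwise, and $c_0$ denotes a constant that may change between lines.

Let $K=XX^\top/n$. Then $P=YY^\top/n$ projects onto its $d$ leading eigenvectors. Write $\lambda_+=(1+\delta^{-1/2})^2$ for the Marchenko–Pastur edge. The matrix $X-\mathbf hv^\top$ is independent of $\mathbf h$ and has i.i.d. rows $\mathcal N(0,C-vv^\top)$. In particular $\|X\|\le c_0\sqrt n$ with high probability.

### A.2. The reduced inputs lie in the span of the source and independent Gaussians

**Lemma 3** *On an enlarged probability space there is a standard Gaussian matrix $G\in\mathbb R^{n\times d}$, independent of $\mathbf h$, such that $\operatorname{range}P\subset\mathcal V:=\operatorname{span}(\mathbf h,G)$.*

**Proof** Condition on $\mathbf h$. For every orthogonal $O$ fixing $\mathbf h$, the matrices $OX$ and $X$ have the same law. The projection of $\operatorname{range}P$ onto $\mathbf h^\perp$ thus has a rotation-invariant law and dimension at most $d$. Complete it at random to dimension $d$. The result is a uniform $d$-dimensional subspace of $\mathbf h^\perp$, as is the projection of the column span of a Gaussian matrix. Draw $G$ from its conditional law given that projection. ■

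**Lemma 4** *Let $P_G$ project onto the columns of $G$. Uniformly over $\mathbf t\in\mathcal V$ with $\|\mathbf t\|^2=n$, writing $c_{\mathbf t}=\mathbf t\cdot\mathbf h/n$,*

$$\mathbb E_{\mathcal D}[t_\mu^4]=3+\kappa c_{\mathbf t}^4+o(1),\qquad \mathbb E_{\mathcal D}\big[(n(P_G)_{\mu\mu}-d)\,t_\mu^2\big]=2(1-c_{\mathbf t}^2)+o(1).$$

**Proof** The Gram matrix of $(\mathbf h,G)/\sqrt n$ is $I+o(1)$. Hence $\mathbf t=c\mathbf h+G\zeta$ with $c=c_{\mathbf t}+o(1)$ and $c^2+\|\zeta\|^2=1+o(1)$. Let $g_\mu$ be the rows of $G$.

We use two tools. First, an average of $n$ independent centred variables with bounded $\psi_{1/2}$ Orlicz norm is $O(\sqrt{u/n}+u^2/n)$ with probability at least $1-2e^{-u}$ [13, Theorem 3.1]. Second, the supremum norm on the sphere of a homogeneous polynomial of degree at most four is at most twice its maximum modulus on a fixed net of size $e^{O(d)}$. We take $u=c_0(d+\log n)=o(\sqrt n)$, which allows a union bound over the net.

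For bounded $h$, apply both tools to $h^j(\zeta\cdot g)^{4-j}$, $0\le j\le4$. Uniformly,

$$\mathbb E_{\mathcal D}[t_\mu^4]=\mathbb E(ch+\zeta\cdot g)^4+o(1).$$

For general $h$, truncate at a large constant. By Minkowski's inequality and the law of large numbers, this changes the empirical and population $L^4$ norms by a uniformly small amount, so the display still holds. Its right side is $3+\kappa c^4+o(1)$, which proves the first claim.

By the Sherman–Morrison formula and the law of the inverse Wishart matrix, $(P_G)_{\mu\mu}=\|g_\mu\|^2/(\|g_\mu\|^2+Z_\mu)$, where $Z_\mu\sim\chi^2_{n-d}$ is independent of $g_\mu$. This ratio is independent of its denominator, so

$$\mathbb E\big(n(P_G)_{\mu\mu}-\|g_\mu\|^2\big)^2=\frac{2d(d+2)}{n+2}\to0 .$$

By Cauchy–Schwarz and the first claim, we may replace the weight in the second claim by $\chi_\mu=\|g_\mu\|^2-d$. The terms $\mathbb E_{\mathcal D}[\chi h^2]$ and $\mathbb E_{\mathcal D}[\chi hg]$ have mean squared norms $O(d/n)$ and $O(d^2/n)$. It remains to show that $\mathbb E_{\mathcal D}[\chi gg^\top]=2I+o(1)$.

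Fix a unit vector $\zeta$ and put $\xi=\zeta\cdot g$. Then $\chi\xi^2=(\xi^4-\xi^2)+\chi'\xi^2$, where $\chi'$ is a centred $\chi^2_{d-1}$ variable independent of $\xi$. With probability $1-O(e^{-u})$, the first term averages to $2+o(1)$, and also $\sum_\mu\xi_\mu^4\le4n$ and $\max_\mu\xi_\mu^2\le4u$. Given such $(\xi_\mu)$, Bernstein's inequality bounds the average of the second term by $O(\sqrt{ud/n}+u^2/n)=o(1)$, with probability $1-2e^{-u}$. The net completes the proof. ■

### A.3. The signal that survives PCA

We use two facts about Gaussian inputs with a fixed number of spikes.

- **(R1)** For a single spike $u$ of strength $\beta$ and continuous $f$, we have $u^\top f(\hat C)u\to\int f\,d\nu_\beta$. The restriction of $\nu_\beta$ to $[\lambda_+,\infty)$ is an atom of mass $q(\beta)$ at $\lambda(\beta)$, and $\lambda(\beta)>\lambda_+$ whenever $q(\beta)>0$ [19, 20].
- **(R2)** Each spike with $\delta\beta^2>1$ produces one eigenvalue tending to $\lambda(\beta)$. All other eigenvalues are at most $\lambda_++o(1)$ [4].

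**Lemma 5** *Under Assumption 1, $\|\Pi v\|^2\to\int q\,d\pi$, and*

$$\frac{\mathbf h^\top P\mathbf h}n\to\int\frac{\theta\,d\pi}{1+\beta},\qquad \frac{v^\top X^\top P\mathbf h}n\to\int\theta\,d\pi,\qquad \Big\|\frac{X^\top P\mathbf h}n\Big\|^2\to\int\frac{\theta\lambda\,d\pi}{1+\beta}.$$

**Proof** We first consider continuous functions of $\hat C$ and $K$. Since their norms are bounded, it suffices to treat polynomials.

The pair $(\hat C,X^\top\mathbf h)$ is unchanged by $(X,\mathbf h)\mapsto(OX,O\mathbf h)$. Its conditional law therefore depends only on $\|\mathbf h\|$. We may replace $\mathbf h$ by an independent Gaussian vector rescaled to norm $\|\mathbf h\|$, and then drop the rescaling. The last step changes $\mathbf h$ and $X$ by $o(\sqrt n)$, which affects neither the limits nor (R2). Now $X$ has i.i.d. rows $\mathcal N(0,C)$, and

$$\mathbf h=XC^{-1}v+(1-v^\top C^{-1}v)^{1/2}\,\boldsymbol\xi, \tag{A.1}$$

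with $\boldsymbol\xi$ standard Gaussian and independent of $X$.

For deterministic vectors $p=\sum_\rho p_\rho u^\rho$ and $p'=\sum_\rho p'_\rho u^\rho$ of bounded norm, we claim that

$$p^\top f(\hat C)p'=\sum_\rho p_\rho p'_\rho\int f\,d\nu_{\beta_\rho}+o(1). \tag{A.2}$$

For polynomial $f$, the variance of the left side is $O(1/n)$ by the Gaussian Poincaré inequality. The terms with $\rho\neq\rho'$ have mean zero, as seen by flipping the sign of $X_\rho=Xu^\rho$.

For a diagonal term, write $K=K'+X_\rho X_\rho^\top/n$, with $K'$ independent of $X_\rho$. Then $u^{\rho\top}\hat C^{j+1}u^\rho=X_\rho^\top K^jX_\rho/n$ is a fixed polynomial in the quantities $X_\rho^\top K'^iX_\rho/n$. Each of these equals $1+\beta_\rho$ times a Marchenko–Pastur moment, up to an error that vanishes in all moments, uniformly in $\rho$. The other $o(D)$ bounded spikes do not change the Marchenko–Pastur moments. The diagonal terms thus behave as for a single spike, and (R1) gives (A.2). The same computation shows that $\beta\mapsto\int f\,d\nu_\beta$ is continuous.

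Now substitute (A.1) and use (A.2). Terms linear in $\boldsymbol\xi$ vanish, and $\boldsymbol\xi^\top f(K)\boldsymbol\xi/n$ tends to a Marchenko–Pastur integral. Hence the limiting spectral measures of $\hat C$ at $v$ and of $K$ at $\mathbf h/\sqrt n$ have no atom at $\lambda_+$. For $f$ vanishing on $[0,\lambda_+]$, the identity $q\lambda=(1+\beta)\theta$ gives

$$\begin{aligned}\mathbf h^\top f(K)\mathbf h/n&\to\int\frac{f(\lambda)\,\theta}{1+\beta}\,d\pi,\\ p^\top f(\hat C)X^\top\mathbf h/n&=\sum_\rho p_\rho\alpha_\rho\,\theta(\beta_\rho)f(\lambda(\beta_\rho))+o(1).\end{aligned} \tag{A.3}$$

Finally, $\hat\lambda_{d+1}\to\lambda_+$. The upper bound follows from interlacing and $d\ge r$, and the lower bound from the Marchenko–Pastur law and $d=o(D)$. Thus $P$ and $\Pi$ agree with a continuous cutoff at $\lambda_+$ outside the spectral window $[\lambda_+-\varepsilon,\lambda_++\varepsilon]$. The limiting mass of this window vanishes as $\varepsilon\to0$. The lemma follows from (A.2), (A.3) and $\|X^\top P\mathbf h/n\|^2=\mathbf h^\top KP\mathbf h/n$. ■

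### A.4. Proof of Theorem 1

The first claim is part of Lemma 5. Let $\delta>\delta_*$ and put $\tilde v=Y^\top\mathbf h/n$. Then $Y\tilde v=P\mathbf h$, and $\|\tilde v\|^2=\mathbf h^\top P\mathbf h/n$ has a positive limit. For a unit vector $w$, the vector $\mathbf t=Yw$ lies in $\mathcal V$ and has $c_{\mathbf t}=\tilde v\cdot w$.

Polarise the first claim of Lemma 4. Uniformly over $\mathbf t,\mathbf e\in\mathcal V$ of norm $\sqrt n$,

$$\begin{aligned}\mathbb E_{\mathcal D}[t^3e]&=3\,\mathbf t\cdot\mathbf e/n+\kappa c_{\mathbf t}^3c_{\mathbf e}+o(1),\\ \mathbb E_{\mathcal D}[t^2e^2]&=1+2(\mathbf t\cdot\mathbf e/n)^2+\kappa c_{\mathbf t}^2c_{\mathbf e}^2+o(1).\end{aligned} \tag{A.4}$$

The space $\mathcal V$ has dimension $d+1$. Its projector can be written both as $P+\mathbf e\mathbf e^\top/n$ and as $P_G+\tilde{\mathbf h}\tilde{\mathbf h}^\top/n$. Here $P\mathbf e=0$, $c_{\mathbf e}^2=1-\|\tilde v\|^2+o(1)$ and $\|\tilde{\mathbf h}-\mathbf h\|=o(\sqrt n)$. Comparing diagonals gives

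$$\|y^\mu\|^2=n(P_G)_{\mu\mu}+\tilde h_\mu^2-e_\mu^2.$$

With $c=\tilde v\cdot w$, Lemma 4 and (A.4) yield

$$w^\top\Phi w=2(1-c^2)+(1+2c^2+\kappa c^2)-\big(1+\kappa c^2(1-\|\tilde v\|^2)\big)-2+o(1).$$

Thus $\Phi=\kappa\|\tilde v\|^2\tilde v\tilde v^\top+o(1)$, and $|\tilde v\cdot w_0|$ is bounded away from zero in probability. The latter also holds for random $w_0$ when $d$ is bounded.

By the first line of (A.4), the update (2) is $\tilde w_{t+1}=\kappa(\tilde v\cdot w_t)^3\tilde v+o(1)$, with one error bound valid on the whole sphere. By induction, $w_t=\pm\tilde v/\|\tilde v\|+o(1)$ uniformly over $t\ge1$. Therefore

$$Yw_t=\pm\frac{P\mathbf h}{\|\tilde v\|}+o(\sqrt n),\qquad \hat v_t=\pm\frac{X^\top P\mathbf h}{n\|\tilde v\|}+o(1), \tag{A.5}$$

and Lemma 5 gives both overlaps. ■

## Appendix B. Analysis of the optimal overlap

### B.1. The fixed-point map is explicit and monotone

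Let $y_\gamma=\sqrt\gamma\,h+\sqrt{1-\gamma}\,\xi$ with $\xi\sim\mathcal N(0,1)$, and define

$$k(\gamma)=\frac{\mathbb E\big(\mathbb E[h\mid y_\gamma]-\sqrt\gamma\,y_\gamma\big)^2}{(1-\gamma)^2}=\frac{1-\gamma-\mathbb E\operatorname{Var}(h\mid y_\gamma)}{(1-\gamma)^2}.$$

With $H_3(y)=y^3-3y$, we have $\mathbb E[(h-\sqrt\gamma y_\gamma)H_3(y_\gamma)]=\kappa\gamma^{3/2}(1-\gamma)$. Cauchy–Schwarz then gives

$$k(\gamma)\ge\kappa^2\gamma^3/\,\mathbb EH_3(y_\gamma)^2. \tag{B.1}$$

**Lemma 6** *Put $M=Q(I+BQ)^{-1}$ and $\gamma=\gamma(Q)=a^\top Ma<1$. Then $\eta_Q$ has an odd Lipschitz version on $\mathbb R^L$, and*

$$\Psi(Q)=BMB+k(\gamma)(I-BM)aa^\top(I-MB). \tag{B.2}$$

*The map $F$ is continuous and monotone for $\preceq$, and $F(Q_0)\succeq Q_0$. If $\delta>\delta_*$, then $a^\top F(Q_0)a>a^\top Q_0a=m_{\rm PCA}$.*

**Proof** Let $\phi=s-(I+B-aa^\top)^{-1}(s-ha)$. Differentiating the density of $s$ gives $\psi(s)=\mathbb E[\phi\mid s]$, so $\eta_Q=\mathbb E[\phi\mid\omega]$. The relevant covariances are

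$$\mathbb E\omega\omega^\top=(I+QB)Q,\qquad \mathbb E\phi\omega^\top=BQ,\qquad \mathbb Eh\omega=Qa,\qquad \mathbb Eh\phi=a.$$

The best linear predictors of $\phi$ and $h$ from $\omega$ are therefore $B(I+QB)^{-1}\omega$ and $\hat h=a^\top(I+QB)^{-1}\omega$. The latter has the form $\sqrt\gamma\,y_\gamma$ and is sufficient for $h$.

All variables other than $h$ are Gaussian given $h$, and $\mathbb E[\phi\mid\omega,h]$ is linear in $(\omega,h)$. It thus equals the best linear predictor from $(\omega,h)$. Averaging it given $\omega$ yields

$$\eta_Q(\omega)=B(I+QB)^{-1}\omega+(I-BM)a\,\frac{\mathbb E[h\mid\hat h]-\hat h}{1-\gamma},$$

where the second term is omitted if $\gamma=0$. This function is odd and Lipschitz because $h$ is symmetric and bounded. Its two terms are orthogonal, which gives (B.2) and continuity.

For $Q\succ0$, observing $\omega$ is equivalent to observing $s+\mathcal N(0,Q^{-1}-I)$. Decreasing $Q$ adds independent noise, so $\Psi$ and $F$ are monotone. Continuity extends this to singular $Q$.

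Each $q=q(b_l)$ solves $q/(1-q)=\delta b_l^2q/(1+b_lq)$. Hence $Q_0$ is a fixed point when the second term of (B.2) is dropped. By Sherman–Morrison, $F(Q_0)-Q_0=c\,pp^\top$ with $p=(I-Q_0)(I+BQ_0)^{-1}a$ and $c\ge0$. We have $a\cdot p>0$. If $\delta>\delta_*$, then $\gamma(Q_0)>0$, and (B.1) gives $c>0$. ■

### B.2. Message passing reaches the lower fixed point: proof of Theorem 2(a)

If $\delta\le\delta_*$, then $Q_0=0=F(0)$, so $m_-=0$. Assume $\delta>\delta_*$. We use the following case of the state evolution theorem [8, 12].

**(SE)** Let $Z\in\mathbb R^{n\times D'}$ be standard Gaussian, with $n/D'\to\delta$. Let $S\in\mathbb R^{n\times L}$ have i.i.d. sub-Gaussian rows distributed as $s$. Let $\sqrt{D'}\,V^0$ have i.i.d. centred Gaussian rows in $\mathbb R^L$, and suppose these three matrices are independent. For Lipschitz $\varphi_t$, fixed matrices $A_t$ and $\Gamma^{-1}=0$, iterate

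$$N^t=ZV^t-\delta^{-1}\Gamma^{t-1}A_t,\quad \Gamma^t=\varphi_t(N^t,S),\quad V^{t+1}=(Z^\top\Gamma^t/n-V^tJ_t)A_{t+1},$$

where $J_t=\mathbb E\nabla_\nu\varphi_t(\nu_t,s)$. Then the empirical law of the rows of $(S,N^0,\dots,N^t)$ converges in Wasserstein-2 distance to the law of $(s,\nu_0,\dots,\nu_t)$. The $\nu_i$ are centred, jointly Gaussian and independent of $s$, with

$$\mathbb E\nu_i\nu_j^\top=\lim V^{i\top}V^j,\qquad \mathbb E\nu_{i+1}\nu_{j+1}^\top=\delta^{-1}A_{i+1}^\top\mathbb E[\varphi_i\varphi_j^\top]A_{j+1}.$$

**Removing the other spikes** Complete $U_*$ to an orthonormal eigenbasis $(U_*,U_\perp)$ of $C$. Then $X=SU_*^\top+Z\Delta U_\perp^\top$, where $Z$ is standard Gaussian and independent of $(S,\mathbf h)$. The matrix $\Delta$ is diagonal and bounded, with at most $r$ diagonal entries different from $1$. Let $X'$ be the same matrix with $\Delta=I$, and put $\hat C'=X'^\top X'/n$.

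Start from $\mathbf h$ and apply a fixed finite sequence of the following operations: multiplications by $X'^\top/n$ and $X'$, linear combinations, and Lipschitz maps acting sample by sample. Under $Z\mapsto ZO$, each resulting $\mathbf t\in\mathbb R^n$ is invariant, while $U_\perp^\top u$ rotates for each resulting $u\in\mathbb R^D$. Hence $Z^\top\mathbf t$ and $U_\perp^\top u$ have rotation-invariant laws. They carry a fraction $O(r/D)$ of their squared norm on the coordinates where $\Delta\neq1$. Consequently

$$\|(X-X')u\|=o(\sqrt n),\qquad \|(X-X')^\top\mathbf t\|=o(n).$$

By induction, the sequence gives the same results for $X$ and $X'$, up to $o(1)$ in $\mathbb R^D$ and $o(\sqrt n)$ in $\mathbb R^n$.

With high probability $f_l(\hat C)\Pi=f_l(\hat C)$. By (A.5) and polynomial approximation, $f_l(\hat C)\hat v_1$ therefore equals $\pm f_l(\hat C')X'^\top\mathbf h/(n\|\tilde v\|)+o(1)$, with a sign common to all $l$. Since (4) is odd, we may take this sign positive.

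By (R2), $f_l(\hat C')$ is with high probability the projector on a single eigenvector $u'_l$, which we orient so that $e_l\cdot u'_l\ge0$. By (A.3), $e_l^\top f_l(\hat C')X'^\top\mathbf h/n\to a_l\theta(b_l)>0$. It thus suffices to analyse (4) on $X'$, started from the columns $\sqrt{q(b_l)}\,u'_l$.

**An independent start** First run (4) on $X'$ from $U_*Q+U_\perp V$, with zero initial memory term. Here $V$ is an independent Gaussian matrix with $V^\top V\to Q-Q^2$. At each step, allow any Lipschitz $\eta$ that satisfies

$$\mathbb E[\psi\eta^\top]=\mathbb E[\eta\eta^\top]=:\Psi_t$$

in the channel (3) with parameter $Q_t$, and set $Q_{t+1}=I-(I+\delta\Psi_t)^{-1}$. Both $\eta_{Q_t}$ and the best linear predictor of $\psi$ qualify. With $V^t=U_\perp^\top U^t$, we claim that

$$U_*^\top U^t\to Q_t,\qquad V^{t\top}V^t\to Q_t-Q_t^2. \tag{B.3}$$

Suppose this holds up to time $t$. By the Lipschitz property, replacing each $U_*^\top U^i$, $i\le t$, by its limit has a vanishing effect. The recursion for $V^i$ is then (SE), with $\varphi_i(\nu,s)=\eta(Q_is+\nu)$ and $A_i=\delta(I-Q_i)$. Since $\delta\Psi_t(I-Q_{t+1})=Q_{t+1}$, the next Gram matrix tends to

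$$\delta(I-Q_{t+1})\Psi_t(I-Q_{t+1})=Q_{t+1}-Q_{t+1}^2.$$

Integration by parts in $s$ gives $\mathbb E[s\eta^\top]-Q_tJ_t=\mathbb E[\psi\eta^\top]$. Hence $U_*^\top U^{t+1}\to\delta\Psi_t(I-Q_{t+1})=Q_{t+1}$, which proves (B.3).

**The actual start** We use the two-phase device of [17]. Begin the independent run at time $-T$, with $Q=Q_0$. At negative times use the linear predictor $B(I+Q_0B)^{-1}\omega$, which keeps $Q_t=Q_0$. From time $0$ on, use $\eta_{Q_t}$.

At negative times the columns decouple, and those with $q(b_l)=0$ stay zero. Consider another column, drop its index, and put $H=b/(1+bq)$. By (B.3) and (SE), the limit of $\|U^{t+1}-U^t\|^2$ is multiplied at each step by

$$\delta(1-q)^2H^2=1/(\delta b^2)<1.$$

The same holds for $\|\Gamma^{t+1}-\Gamma^t\|^2/n$. Let $D\to\infty$ and then $T\to\infty$. The two equations (4) at time $-1$ become

$$\Gamma^{-1}=\frac b{1+b}X'U^0+o(\sqrt n),\qquad U^0=\delta(1-q)\Big(\frac b{1+b}\hat C'-H\Big)U^0+o(1).$$

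The second simplifies to $(\hat C'-\lambda(b))U^0=o(1)$. Moreover $\|U^0\|^2\to q$ and $e\cdot U^0\to q>0$. The eigenvalue is isolated by (R2), so $U^0=\sqrt q\,u'+o(1)$.

The auxiliary run therefore approaches the actual start. The Lipschitz constants of the later steps do not depend on $T$, so (B.3) holds for the algorithm itself. It gives $v\cdot U^ta\to a^\top Q_ta$ and $\|U^ta\|^2\to a^\top Q_ta$, as required. Lemma 6 gives $m_->m_{\rm PCA}$. Finally, $m_{\rm PCA}\ge m_{\rm ICA}$ because $\hat v_t\in\operatorname{range}\Pi$. ■

### B.3. No estimator passes the upper fixed point: proof of Theorem 2(b)

We use a cavity argument [24] to show that the posterior overlap is asymptotically a fixed point of $F$. Since additional information can only help the estimator, reveal the $r-L$ spiked eigenvectors orthogonal to $U_*$. Then $U_*$ is a uniform frame in their orthogonal complement, of dimension $D'=D-r+L$. In that space, each input has density $\ell(U_*^\top x)$ relative to $\mathcal N(0,I_{D'})$. The remaining coordinates are independent noise.

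**Concentration of overlaps** Provide $N\ge n$ samples, together with $W=tU_*+\sqrt t\,\Xi$ for an independent standard Gaussian matrix $\Xi$. Let $\bar U_N$ be the posterior mean of $U_*$, and let $\Sigma_N$ be the posterior covariance of its entries. The function $E(N,t)=\mathbb E\|\bar U_N\|_F^2$ takes values in $[0,L]$ and satisfies

$$\partial_tE=\mathbb E\|\Sigma_N\|_F^2,\qquad E(N+1,t)-E(N,t)=\mathbb E\|\bar U_{N+1}-\bar U_N\|_F^2.$$

The first is the standard Gaussian-channel identity [7, 10], and the second is the martingale property. Averaging over $t\in[0,\sqrt D]$ and $N\in[n,n+\sqrt D]$, we find deterministic $t$ and $N$ with

$$\mathbb E\big[\|\Sigma_N\|_F^2+\|\Sigma_{N+1}\|_F^2+\|\bar U_{N+1}-\bar U_N\|_F^2\big]\to0. \tag{B.4}$$

Put $Q=\bar U_N^\top\bar U_N$ and $Q'=\bar U_{N+1}^\top\bar U_{N+1}$. For independent draws $U,\tilde U$ from either posterior, with mean $\bar U$, (B.4) shows that $U^\top\tilde U$, $U^\top\bar U$ and $Q'$ all equal $Q+o(1)$ in $L^2$.

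**Integration by parts** Let $\langle\cdot\rangle$ denote the posterior average given $N+1$ samples. Its density relative to the uniform law is proportional to $e^{\operatorname{tr}W^\top U}\prod_\mu\ell(s^\mu)$, where $s^\mu=U^\top x^\mu$.

Given the other columns, column $j$ of $U$ ranges over a sphere of dimension $D'-L$. For a fixed vector $c$, the field $(I-UU^\top)c$ on this sphere has divergence $-(D'-L)(U^\top c)_j$. Integrate by parts, taking for $c$ each column of $\bar U=\bar U_{N+1}$:

$$(D'-L)Q'=\sum_{\mu\le N+1}\Big\langle\psi(s^\mu)\big(\langle s^\mu\rangle^\top-s^{\mu\top}U^\top\bar U\big)\Big\rangle+O(\|W\|_F).$$

Multiply by $f(Q')$, for a scalar Lipschitz function $f$, and take expectations. We have $\mathbb E\|W\|_F=O(D^{3/4})$, and the samples are exchangeable. By Bayes' rule, $s=s^{N+1}$ has under $\mathbb E\langle\cdot\rangle$ its true law and is independent of $Q$. Also, $\psi$ grows at most linearly and $\mathbb E[\psi s^\top]=B$. We obtain

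$$\mathbb E[f(Q)Q]=\delta\,\mathbb E\big[f(Q)\big(\langle\psi(s)\rangle\langle s\rangle^\top-BQ\big)\big]+o(1). \tag{B.5}$$

**The last sample** Let $\langle\cdot\rangle_0$ be the posterior average given $N$ samples. Let $\mathbb E_0$ be the expectation when the last sample $x$ is replaced by an independent standard Gaussian. For $\varphi\in L^1(\mathcal N(0,I_L))$, put $\omega=\bar U_N^\top x$ and

$$\varphi^\sharp=\langle\varphi(U^\top x)\rangle_0,\qquad \varphi^\flat=\mathbb E_\xi\,\varphi\big(\omega+(I-Q)^{1/2}\xi\big).$$

For $\varphi(s)=e^{i\zeta\cdot s}$, Gaussian integration gives

$$\mathbb E_0|\varphi^\sharp-\varphi^\flat|^2=e^{-\|\zeta\|^2}\,\mathbb E\big\langle e^{\zeta^\top U^\top\tilde U\zeta}-2e^{\zeta^\top U^\top\bar U_N\zeta}+e^{\zeta^\top Q\zeta}\big\rangle_0\to0.$$

Both maps are $L^1$ contractions, and trigonometric polynomials are dense. Hence $\mathbb E_0|\varphi^\sharp-\varphi^\flat|\to0$ for every $\varphi\in L^1$.

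The true law of $x$ has density $\ell^\sharp$, and $\langle\varphi(s)\rangle=(\varphi\ell)^\sharp/\ell^\sharp$. For bounded $\varphi_1,\varphi_2$, it follows that

$$\mathbb E\big[f(Q)\langle\varphi_1\rangle\langle\varphi_2\rangle\big]=\mathbb E_0\Big[f(Q)\frac{(\varphi_1\ell)^\sharp(\varphi_2\ell)^\sharp}{\ell^\sharp}\Big]=\mathbb E_0\Big[f(Q)\frac{(\varphi_1\ell)^\flat(\varphi_2\ell)^\flat}{\ell^\flat}\Big]+o(1),$$

because $z_1z_2/z_3$ is Lipschitz on the cone $|z_1|,|z_2|\le c_0z_3$.

Given $Q$, tilting the Gaussian pair $(\omega,\,s=\omega+(I-Q)^{1/2}\xi)$ by $\ell(s)$ produces exactly the channel (3). The last ratio therefore has conditional mean $\mathbb E\big[\mathbb E[\varphi_1\mid\omega]\,\mathbb E[\varphi_2\mid\omega]\big]$, computed in that channel. Conditional expectations contract $L^2$, so truncation extends the conclusion to the coordinates of $\psi(s)$ and $s$.

In the channel (3), Gaussian integration by parts gives $\mathbb E[s\mid\omega]=\omega+(I-Q)\eta_Q$. Hence

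$$\mathbb E\big[\eta_Q\,\mathbb E[s\mid\omega]^\top\big]=BQ+\Psi(Q)(I-Q),$$

and (B.5) becomes

$$\mathbb E\big[f(Q)\big(Q-\delta\Psi(Q)(I-Q)\big)\big]\to0.$$

As $f$ is arbitrary and $\Psi$ is continuous, every limit law of $Q$ is supported on solutions of $Q=\delta\Psi(Q)(I-Q)$. These are the fixed points of $F$, and they lie below $Q_+$ by monotonicity. Any unit vector $\hat v$ computed from the data satisfies

$$\langle(\hat v\cdot Ua)^2\rangle_0\le a^\top Qa+\|\Sigma_N\|.$$

Taking expectations gives the bound $m_+$. It is below $1$ because $Q_+\preceq F(I)\prec I$. ■

### B.4. The two overlaps coincide: proof of Theorem 2(c)

**Large $\delta$** On the set $\{I/2\preceq Q\preceq I\}$, formula (B.2) shows that $\Psi$ is Lipschitz and uniformly positive definite. Hence $F$ has Lipschitz constant $O(1/\delta)$ there. For large $\delta$ this set contains $Q_0$, and therefore $Q_\pm$. It follows that $Q_-=Q_+$.

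**A concave family of maps** Now let $\delta$ be arbitrary and let $\sigma=a^\top B^{-1}a\le1/4$. Put $w=B^{-1}a$. Since $B-BMB=(B^{-1}+Q)^{-1}$,

$$\gamma(Q)=\sigma-w^\top(B^{-1}+Q)^{-1}w .$$

This function is increasing and concave on $Q\succeq0$. For $Q\preceq I$, Jensen's inequality gives $\gamma\le\sigma/(1+\sigma)\le1/5$. Since $k\le1/(1-\gamma)$, we have $(\sigma-\gamma)k\le\sigma$, and we can define

$$\tau(\gamma)=\frac{k(\gamma)}{1-(\sigma-\gamma)k(\gamma)}.$$

Applying Sherman–Morrison to (B.2) gives $F(Q)=F_{\tau(\gamma(Q))}(Q)$, where

$$F_\tau(Q)=I-\Big(I+\delta\big[B-(B^{-1}+Q+\tau ww^\top)^{-1}\big]\Big)^{-1}.$$

The map $(\tau,Q)\mapsto F_\tau(Q)$ is increasing and jointly concave, because matrix inversion is decreasing and convex. Also $F_0(Q_0)=Q_0$. With $R=I+(\delta B)^{-1}$ and $A=(\sqrt\delta B)^{-1}$, we have for $Q\succ0$

$$F_\tau(Q)^{-1}=R+A(Q+\tau ww^\top)^{-1}A. \tag{B.6}$$

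We use the classical comparison principle for concave maps: *if $0\preceq Q\preceq F_\tau(Q)$ and $F_\tau(\bar Q)\preceq\bar Q$ with $\bar Q\succ0$, then $Q\preceq\bar Q$.* To prove it, let $c$ be minimal with $Q\preceq c\bar Q$. If $c>1$, then (B.6) gives $Q\preceq F_\tau(c\bar Q)\prec cF_\tau(\bar Q)\preceq c\bar Q$, contradicting minimality.

**Two comparisons** Write $\gamma_0=\gamma(Q_0)$, $\gamma_\pm=\gamma(Q_\pm)$ and $\tau_\pm=\tau(\gamma_\pm)$. If $\gamma_+=0$, then $Q_+a=0$ and $m_+=m_-=0$. Assume $\gamma_+>0$, so that $\tau_+>0$. Formula (B.9) below shows that $\tau$ is nondecreasing, so $\tau_-\le\tau_+$.

First take $\bar Q=Q_0+\sqrt{\tau_+}B^{-1}$. Its diagonal entries are $\bar q=(1-A^2)_+/R+\varepsilon$, where $\varepsilon=\sqrt{\tau_+}/b$ and $A,R$ denote the corresponding diagonal entries. They satisfy $\bar q(R\bar q-1+A^2)\ge\varepsilon^2$, and hence

$$\bar q\,\Big(R+\frac{A^2}{\bar q+\varepsilon^2}\Big)\ge1.$$

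Since $ww^\top\preceq B^{-2}$, (B.6) gives $F_{\tau_+}(\bar Q)\preceq\bar Q$. Therefore $Q_+\preceq\bar Q$. For the diagonal matrices $Q_0$ and $\bar Q$,

$$\gamma(\bar Q)-\gamma_0=\sum_l\frac{a_l^2}{b_l}\,\frac{\sqrt{\tau_+}}{(1+b_lq(b_l))(1+b_l\bar q_l)}\le\sqrt{\tau_+}\,\big(\sigma-\gamma(\bar Q)\big).$$

As $\gamma_+\le\gamma(\bar Q)$, we conclude that

$$\gamma_+-\gamma_0\le\sqrt{\tau_+}\,(\sigma-\gamma_+). \tag{B.7}$$

Next put $c=\tau_-/\tau_+$, and suppose $c>0$. The range of $Q_-=F_{\tau_-}(Q_-)$ equals $B\operatorname{range}(Q_-+\tau_-ww^\top)$. It is therefore invariant under $B$ and contains $a$. The $b_l$ are distinct and the $a_l$ are nonzero, so $Q_-\succ0$.

By concavity, $Q=(1-c)Q_0+cQ_+$ satisfies $Q\preceq F_{\tau_-}(Q)$. Comparison gives $Q\preceq Q_-$, and hence $\gamma_-\ge(1-c)\gamma_0+c\gamma_+$. This last inequality also holds when $c=0$. Combining it with (B.7),

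$$\gamma_+-\gamma_-\le(\sigma-\gamma_+)\frac{\tau_+-\tau_-}{\sqrt{\tau_+}}\le\int_{\gamma_-}^{\gamma_+}(\sigma-\gamma)\frac{\tau'(\gamma)}{\sqrt{\tau(\gamma)}}\,d\gamma. \tag{B.8}$$

If the integrand is below $1$, then $\gamma_-=\gamma_+$. In that case $c=1$, and the comparison above gives $Q_+=Q_-$.

**Bounding the integrand** Let $\varrho=\gamma/(1-\gamma)\le1/4$ and $V=\operatorname{Var}(h\mid y_\gamma)$, so that $k=(1+\varrho)-(1+\varrho)^2\,\mathbb EV$. The identity $\partial_\varrho\mathbb EV=-\mathbb EV^2$ of [10] gives $k'(\gamma)=k^2+(1+\varrho)^4\operatorname{Var}V$. Differentiating $1/\tau=1/k-\sigma+\gamma$ then yields

$$\frac{\tau'}{\sqrt\tau}=\Big(\frac\tau k\Big)^{3/2}\frac{(1+\varrho)^4\operatorname{Var}V}{\sqrt k}. \tag{B.9}$$

The variable $V$ is the variance of the source law tilted by $x\mapsto e^{ux-\varrho x^2/2}$, evaluated at $u=\varrho h+\sqrt\varrho\,\xi$. As a function of $(u,\varrho)$, this variance is even in $u$, equals $1$ at the origin, and has bounded first and second derivatives. Thus $|V-1|\le c_0(u^2+\varrho)$ and $\operatorname{Var}V\le c_0\gamma^2$. By (B.1) and $\tau/k\le4/3$, the integrand of (B.8) is at most $c_0\sigma\sqrt\gamma$, where $c_0$ depends only on the law of $h$. This is below $1$ for $\sigma\le\sigma_0$ small enough.

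For Rademacher $h$ we have $V=1-\tanh^2u$, and we may take $u=\varrho+\sqrt\varrho\,\xi$. Three explicit bounds follow.

- The map $x\mapsto\tanh^2\sqrt x$ is 1-Lipschitz, so $\operatorname{Var}V\le\operatorname{Var}(u^2)=2\varrho^2(1+2\varrho)$. Hence $(1+\varrho)^4\operatorname{Var}V\le12\gamma^2$.
- We have $\mathbb EH_3(y_\gamma)^2=6-18\gamma^2+16\gamma^3\le6$, so (B.1) gives $k\ge2\gamma^3/3$.
- Since $V\le1$, we have $\mathbb EV\ge1-\varrho$. Hence $k\le(1+\varrho)\varrho^2<0.08$ and $(\tau/k)^{3/2}<1.04$.

By (B.9), $\tau'/\sqrt\tau\le16\sqrt\gamma$. The integrand of (B.8) is therefore at most

$$16\Big(\frac14-\gamma\Big)\sqrt\gamma\le\frac4{3\sqrt3}<1,$$

which proves the claim with $\sigma_0=1/4$. ■
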